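\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}

\title{Minimal destabilizing lesions of a balanced\\ asymmetric neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the linear Rajan--Abbott network of $n$ neurons, with Gaussian synapses, exactly balanced inputs and a fixed leak inside the stable range. We ask how many synapses, or how many neurons, must be deleted to make it unstable. For nonzero mean excitation and inhibition the answers are asymptotically $C_1(n/\log n)^{3/4}$ synapses and $C_2(n/\log n)^{1/2}$ neurons, with explicit constants. Every nearly minimal synaptic lesion is concentrated at a single neuron, and the instability it produces is synchronous. For zero means both numbers are at least proportional to $n$. In that case we find the exact constant for synapses when the leak is large enough.
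\end{abstract}

\section{Introduction}

Since the work of May \cite{May}, the stability of a large network has been studied through the system
\begin{equation}\label{dyn}
x'=-\kappa x+J'x,\qquad x\in\mathbb R^n,
\end{equation}
with a random matrix $J'$. For neurons, $x_i$ is a potential, $\kappa$ is the leak, and $J'_{ij}$ is the synapse from $j$ to $i$. Rajan and Abbott \cite{RA} divided the neurons into an inhibitory and an excitatory population and took
\begin{equation}\label{dec}
J'=J+a\,um^T,\qquad u=(1,\dots,1)^T .
\end{equation}
The unit vector $m$ carries the mean strengths of the two populations, and $J$ is a centered Gaussian matrix. The network is balanced if $(m,u)=0$ and $Ju=0$. Then $J'$ and $J$ have the same spectrum. For large $n$ the system is stable if $\kappa>\sqrt{\sigma_*}$, where $\sigma_*/n$ is the average variance of a synapse, whatever the value of $a$.

Feng, Shcherbina and Tirozzi \cite{FST} showed that $a$ is nevertheless visible in the dynamics. All potentials contain a common term
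\[
a\,e^{-\kappa t}\int_0^t(e^{sJ}x(0),m)\,ds,
\]
which is of order $\sqrt n$ if the two populations start from different mean values. This coherent motion dies out, because balance prevents it from acting back on the network. Deleting synapses or neurons disturbs the balance. It is therefore natural to ask for the smallest deletion that turns the coherent transient into an instability.

The known results do not determine this number. Tao \cite{Tao} proved, for equal variances, that the balanced matrix has no outlying eigenvalues, and he described the outliers which appear when the balance conditions are dropped. His theorems on perturbations, like those of Bordenave and Capitaine \cite{BC}, concern perturbations chosen independently of the matrix. A minimal lesion depends on the matrix. The amplification of transients in balanced networks is studied in \cite{MM,Tar}. Stability radii \cite{HP} and neural fragility \cite{SS} measure a destabilizing perturbation by its norm. Here the resolvent of $J'$ has norm of order $\sqrt n$, so a norm estimate tolerates only perturbations of the size of one synapse. Our quantity is a resilience in the sense of Sudakov and Vu \cite{SV}. As far as we know, it has not been computed for the stability of a random network.

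Let $\kappa>\sqrt{\sigma_*}$ be fixed. We prove that the minimal destabilizing lesions have the following sizes.
\[
\begin{array}{l|c|c}
 &\text{synapses}&\text{neurons}\\ \hline
a>0&(C_1+o(1))(n/\log n)^{3/4}&(C_2+o(1))(n/\log n)^{1/2}\\
a=0&\text{of order } n&\text{at least } cn
\end{array}
\]
Thus the mean connectivity, which does not move any eigenvalue, changes the exponent in both problems.

The exponent $3/4$ comes from a loop of length three. Cut $k$ synapses entering a neuron $j$ and $k$ synapses leaving it. The first cuts allow the synchronous mode $u/\sqrt n$ to drive $j$, with gain about $k/n$. The second cuts allow $j$ to drive the mode $m$, again with gain about $k/n$. Finally $m$ drives $u/\sqrt n$ with gain $a\sqrt n$. The product is of order one when $k$ is of order $n^{3/4}$. The logarithms come from choosing the synapses well. We show that no other strategy is better, and that every nearly optimal lesion has this form.

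For $a=0$ and sufficiently large $\kappa$ we also find the exact constant for synapses. It is attained by a different lesion, which removes the most negative $27$ percent of the synapses inside a group of order $\sqrt n$ neurons.

\section{Notations and formulations of the results}

Fix $0<f<1$, $\sigma_I,\sigma_E>0$ and $a\ge0$. The first $n_I=\lfloor fn\rfloor$ neurons are inhibitory and the other $n_E=n-n_I$ are excitatory. Put
\[
(\mu_j,\sigma_j)=
\begin{cases}
(-\sqrt{n_E/n_I},\ \sigma_I),& j\le n_I,\\
(\sqrt{n_I/n_E},\ \sigma_E),& j>n_I,
\end{cases}
\qquad m_j=\frac{\mu_j}{\sqrt n},
\]
\[
\sigma_*=f\sigma_I+(1-f)\sigma_E,\qquad \sigma_+=\max\{\sigma_I,\sigma_E\}.
\]
We write $(x,y)=\sum x_iy_i$, also for complex vectors. Thus $(m,u)=0$ and $(m,m)=1$.

As in \cite{FST}, the entries $J_{ij}$ are independent $N(0,\sigma_j/n)$ variables conditioned on $Ju=0$. Equivalently,
\begin{equation}\label{J}
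J=n^{-1/2}GB,\qquad B=\Sigma^{1/2}(1-us^T),
\end{equation}
where $G$ has independent standard normal entries, $\Sigma=\mathrm{diag}(\sigma_j)$ and $s_j=\sigma_j/\sum_l\sigma_l$. The rows of $\sqrt nJ$ have covariance $S=B^TB$, and
\begin{equation}\label{S}
S_{jl}=\sigma_j\delta_{jl}-\sigma_js_l,\qquad 0\le S\le\sigma_+,\qquad \Tr S=n\sigma_*+O(1).
\end{equation}
The matrix $J'$ is given by (\ref{dec}).

For a set $F$ of pairs $(i,j)$, let $A_F$ be the matrix that agrees with $A$ on $F$ and vanishes elsewhere. For a set $T$ of neurons, let $A[T]$ be the corresponding principal submatrix. We call $F$ \emph{destabilizing} if $J'-J'_F$ has an eigenvalue $z$ with $\Re z\ge\kappa$. We call $T$ destabilizing if $J'[T^c]$ has such an eigenvalue. Define
\[
K_n=\min\{|F|:F\text{ is destabilizing}\},\qquad
N_n=\min\{|T|:T\text{ is destabilizing}\},
\]
with $\min\emptyset=\infty$. Given $F$, let
\[
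\alpha_j=|\{l:(j,l)\in F\}|,\qquad \beta_j=|\{i:(i,j)\in F\}|,\qquad d_j=\alpha_j+\beta_j .
\]
So $\alpha_j$ counts the cut inputs of neuron $j$, and $\beta_j$ counts its cut outputs. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$''.

\begin{theorem}\label{t1}
Let $a>0$ and $\kappa>\sqrt{\sigma_*}$.

(i) In probability,
\[
\frac{K_n}{(n/\log n)^{3/4}}\to C_1=4\left(\frac{2\kappa^6(\kappa^2-\sigma_*)}{a^2\sigma_+^3}\right)^{1/4}.
\]

(ii) For every $\delta>0$ there is $\e>0$ such that w.h.p.\ the following holds. For every destabilizing $F$ with $|F|\le(1+\e)K_n$ there is a neuron $j$ with
\[
\sigma_j=\sigma_+,\qquad \alpha_j\ge(\tfrac12-\delta)|F|,\qquad \beta_j\ge(\tfrac12-\delta)|F|.
\]

(iii) W.h.p., for every $F$ with $|F|\le2K_n$, every eigenvector of $J'-J'_F$ whose eigenvalue satisfies $\Re z\ge\kappa$ has a multiple $x$ with $\|x-u\|\le n^{-1/4}\|u\|$.
\end{theorem}

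\begin{theorem}\label{t2}
Let $a>0$ and $\kappa>\sqrt{\sigma_*}$. Then, in probability,
\[
\frac{N_n}{(n/\log n)^{1/2}}\to C_2=\frac{\kappa\sqrt{\kappa^2-\sigma_*}}{a\sqrt{\sigma_+}} .
\]
For every $\delta>0$ there is $\e>0$ such that w.h.p.\ every destabilizing $T$ with $|T|\le(1+\e)N_n$ contains at least $(1-\delta)|T|$ neurons with $\sigma_i=\sigma_+$.
\end{theorem}

In particular, if $\sigma_E>\sigma_I$, the smallest destabilizing sets consist mostly of excitatory neurons.

To state the last result, let $\varphi$ be the standard normal density, $P(t)=\int_t^\infty\varphi$, and
\begin{equation}\label{gamma}
\gamma=\max_{t\ge0}\frac{\varphi(t)^2}{P(t)}\approx0.405 .
\end{equation}
The maximum is attained at $t_0\approx0.612$, where $P(t_0)\approx0.27$. The same maximization gives Kelley's $27$ percent rule in statistics \cite{Kel}.

\begin{theorem}\label{t3}
Let $a=0$ and $\kappa>\sqrt{\sigma_*}$.

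(i) There is $c>0$ such that for every $\e>0$, w.h.p.,
\[
N_n\ge cn,\qquad cn\le K_n\le\Big(\frac{\kappa^2}{\gamma\sigma_+}+\e\Big)n .
\]

(ii) There is an absolute constant $\kappa_0$ such that, if $\kappa\ge\kappa_0\sqrt{\sigma_+}$, then $K_n/n\to\kappa^2/(\gamma\sigma_+)$ in probability.
\end{theorem}

We do not determine the limit of $K_n/n$ for $a=0$ and smaller $\kappa$.

\section{Proofs}

The letters $C,c$ denote positive constants which depend only on $f,\sigma_I,\sigma_E,a,\kappa$, unless a subscript indicates otherwise. Error terms are uniform in the indices, in the sets $F,T$ under consideration, and in $|z|\ge\kappa$.

We use three standard facts. A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean, or from its median, by more than $t\Lambda$ with probability at most $2e^{-t^2/2}$. Next, $\Prob\{\|G\|>(2+t)\sqrt n\}\le e^{-nt^2/2}$. Finally, for $\e<1/2$ the unit sphere of $\mathbb R^t$ has an $\e$-net of at most $(1+2/\e)^t$ points, and the maximum of $(v,Aw)$ over this net is at least $(1-2\e)\|A\|$.

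We treat outliers through the Neumann series and a determinant identity, as in \cite{Tao}. The additional task is to obtain estimates which hold for all lesions at once.

\begin{lemma}\label{l1}
For every $\rho>\sqrt{\sigma_*}$, w.h.p.\ $\|J\|\le3\sqrt{\sigma_+}$ and $\|J^k\|\le C_\rho\rho^k$ for all $k\ge0$.
\end{lemma}

{\bf Proof of Lemma \ref{l1}.} The first bound follows from (\ref{J}) and (\ref{S}). By submultiplicativity it remains to find one fixed $k$ with $\|J^k\|\le\rho^k$ w.h.p.

Let $n'=\lceil\Tr S/\sigma_+\rceil\le n$, and let $X$ be an $n'\times n'$ matrix with independent $N(0,1/n')$ entries. We use the bound of Bai and Yin \cite{BY} in the form of \cite[Theorem 1.4]{Tao}: for fixed $k$ and $A$,
\[
\Prob\{\|X^k\|>k+2\}=O(n^{-A}).
\]
Put $r=\lceil\log n\rceil$. Since $E\|X\|^{4kr}\le C_k^r$, the Schwarz inequality gives $E\|X^k\|^{2r}\le2(k+2)^{2r}$ for large $n$.

After an orthogonal change of basis, $J$ has independent $N(0,\lambda_j/n)$ entries, where $\lambda_j$ are the eigenvalues of $S$. Expand $E\Tr(J^k(J^k)^T)^r$ by Wick's formula. A pairing of the $2kr$ factors divides the summation indices into classes and contributes
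\[
n^{-kr}\prod_{\text{classes}}\ \sum_{j=1}^n\lambda_j^{d}.
\]
Here $d$ is the number of pairs whose column index lies in the class, and $\lambda_j^0=1$. The numbers $d$ add up to $kr$. If $d\ge1$, the sum is at most $\sigma_+^dn'$. Only $r$ of the summation indices are not the column index of some factor, so at most $r$ classes have $d=0$. Comparing with the same expansion for $X$, we get
\[
E\|J^k\|^{2r}\le\Big(\frac n{n'}\Big)^r\Big(\frac{\sigma_+n'}n\Big)^{kr}E\Tr(X^k(X^k)^T)^r .
\]
The last expectation is at most $2n(k+2)^{2r}$. Since $n4^{-r}\to0$, Markov's inequality shows that w.h.p.
\[
\|J^k\|\le2(k+2)(n/n')^{1/2}(\sigma_+n'/n)^{k/2}.
\]
As $\sigma_+n'/n\to\sigma_*$, any sufficiently large $k$ will do. Lemma \ref{l1} is proved.

\medskip

Fix $\rho$ with $\sqrt{\sigma_*}<\rho<\kappa$. For $|z|\ge\kappa$ set
\[
R(z)=(z-J)^{-1},\qquad Q(z)=zR(z)-1=\sum_{k\ge1}z^{-k}J^k,\qquad \ell(z)=zR(z)^Tm .
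\]
W.h.p.\ the series converges and $\|zR(z)\|\le C$. The balance conditions give
\begin{equation}\label{bal}
R(z)u=u/z,\qquad (m,R(z)u)=0 .
\end{equation}
The number $\ell_i(z)$ measures the influence of neuron $i$ on the coherent motion. The next lemma shows that these numbers are almost independent of the individual synapses. Its proof uses Gaussian conditioning along an iteration, a device due to Bolthausen \cite{Bol}. Put $D=(\kappa^2-\sigma_*)^{-1/2}$.

\begin{lemma}\label{l2}
(i) For fixed $k\ge1$, $(v,J^kw)\to0$ in probability, uniformly in deterministic real unit vectors $v,w$.

(ii) On an enlarged probability space there are independent standard normal variables $\xi_{ij}$, and i.i.d.\ pairs $(\eta_i,\bar\eta_i)$ independent of them, with the following properties. The variable $\eta_i$ is standard normal, $|\eta_i|\le\bar\eta_i$, and $Ee^{\lambda\bar\eta_i^2/2}\le C_\lambda$ for every $\lambda<1$. W.h.p., for all $i,j$ and all $|z|\ge\kappa$,
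\begin{align}
\sqrt n\,J'_{ij}&=a\mu_j+\sqrt{\sigma_j}\,\xi_{ij}+o(1),\label{c1}\\
\sqrt n\,\ell_i(\kappa)&=\mu_i+D\sqrt{\sigma_i}\,\eta_i+o(1),\label{c2}\\
\sqrt n\,|\ell_i(z)|&\le D\sqrt{\sigma_i}\,\bar\eta_i+C.\label{c3}
\end{align}
In particular, w.h.p.
\begin{equation}\label{crude}
|J'_{ij}|+|\ell_i(z)|\le C\sqrt{\log n/n}.
\end{equation}
\end{lemma}

{\bf Proof of Lemma \ref{l2}.} Let $L=\lfloor\log^2n\rfloor$ and $b_0=y_0=v$. For $1\le k\le L$ define
\[
\zeta_k=G^Ty_{k-1},\qquad b_k=(n\sigma_*)^{-1/2}B^T\zeta_k,
\]
and let $y_0,\dots,y_k$ be the Gram--Schmidt orthonormalization of $b_0,\dots,b_k$. Thus $J^Ty_{k-1}=\sqrt{\sigma_*}\,b_k$.

The vectors $y_0,\dots,y_k$ are functions of $\zeta_1,\dots,\zeta_k$. By induction, the conditional law of $G$ given $\zeta_1,\dots,\zeta_k$ is that of
\begin{equation}\label{cond}
\sum_{l<k}y_l\zeta_{l+1}^T+\Big(1-\sum_{l<k}y_ly_l^T\Big)G',
\end{equation}
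where $G'$ is an independent copy of $G$. Since $y_k$ is orthogonal to its predecessors, the $\zeta_k$ are independent standard Gaussian vectors.

By (\ref{S}) and Chebyshev's inequality, w.h.p.\ $(b_k,b_l)=\delta_{kl}+O(n^{-2/5})$ for all $k,l\le L$. Hence the triangular matrices that express the $y$'s through the $b$'s, and conversely, differ from the identity by at most $n^{-1/3}$ in the $\ell^1$ norm of each row. Therefore, for $k<L$,
\[
J^Tb_k=\sqrt{\sigma_*}\Big(b_{k+1}+\sum_{l\le k}\e'_{kl}b_{l+1}\Big),\qquad\sum_l|\e'_{kl}|\le n^{-1/3}.
\]
Iterating, we obtain for $k\le L$
\begin{equation}\label{kry}
(J^T)^kv=\sigma_*^{k/2}\Big(b_k+\sum_{l\le k}\e_{kl}b_l\Big),\qquad
\sum_l|\e_{kl}|\le(1+n^{-1/3})^L-1\le n^{-1/4}.
\end{equation}
For $k\ge1$ the variable $(b_k,w)$ is centered and has variance $O(1/n)$. This proves (i).

Now take $v=m$. W.h.p.\ all coordinates of $\zeta_1,\dots,\zeta_L$ are $O(\sqrt{\log n})$, and
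\[
(B^T\zeta_k)_i=\sqrt{\sigma_i}\,\zeta_{ki}-s_i(u,\Sigma^{1/2}\zeta_k)=\sqrt{\sigma_i}\,\zeta_{ki}+o(1).
\]
So all coordinates of $b_k$ and $y_k$ are $O(\sqrt{\log n/n})$. Insert (\ref{kry}) in the series $\ell(z)=\sum_{k\ge0}z^{-k}(J^T)^km$, and bound the terms with $k>L$ by Lemma \ref{l1}. This gives
\[
\sqrt n\,\ell_i(z)=\mu_i+\sqrt{\sigma_i}\sum_{k=1}^L\sigma_*^{(k-1)/2}z^{-k}\zeta_{ki}+o(1).
\]
Let $c_1,\dots,c_L>0$ be proportional to $\sigma_*^{(k-1)/2}\kappa^{-k}$, with $\sum c_k^2=1$. The normalizing factor is $D+O(n^{-1})$. Then (\ref{c2}) and (\ref{c3}) hold with
\[
\eta_i=\sum_kc_k\zeta_{ki},\qquad\bar\eta_i=\sum_kc_k|\zeta_{ki}|.
\]
The variable $\bar\eta_i$ is a $1$-Lipschitz function of a Gaussian vector, with mean at most $\sum c_k\le C$. This gives the exponential moment bound.

Finally, let $\zeta'_1,\dots,\zeta'_L$ be new independent standard Gaussian vectors, and put
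\[
\xi=G+\sum_{l<L}y_l(\zeta'_{l+1}-\zeta_{l+1})^T .
\]
By (\ref{cond}), $\xi$ is a standard Gaussian matrix conditionally on $\zeta_1,\dots,\zeta_L$, and so it is independent of them. W.h.p.\ $\xi_{ij}-G_{ij}=O(Ln^{-1/2}\log n)$ and
\[
(GB)_{ij}=\sqrt{\sigma_j}\,G_{ij}-s_j(G\Sigma^{1/2}u)_i=\sqrt{\sigma_j}\,G_{ij}+o(1)
\]
for all $i,j$. This is (\ref{c1}). Lemma \ref{l2} is proved.

\medskip

Let $h(x)=x\log(e/x)$ for $0\le x\le1$, and $h(x)=1$ for $x\ge1$. This function is concave and nondecreasing, and $h(x)^2\le2x$. For $1\le t\le n$ we have
\begin{equation}\label{ent}
\binom nt\le e^{nh(t/n)},\qquad nh(t/n)\ge\max\{t,\log n\}.
\end{equation}

\begin{lemma}\label{l3}
(i) For every $\e>0$ there is $c_\e>0$ such that w.h.p.\ $\|Q(z)[T]\|\le\e$ for all $T$ with $|T|\le c_\e n$ and all $|z|\ge\kappa$.

(ii) If $\sigma_+=1$ and $\kappa\ge6$, then w.h.p., for all $T$ and all $|z|\ge\kappa$,
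\[
\|Q(z)[T]\|\le32\kappa^{-1}\sqrt{h(|T|/n)}+o(1).
\]

(iii) For every $\e\in(0,1)$ there is $A_\e$, depending only on $\e$, such that w.h.p., for all $T$ and all $F\subset T\times T$,
\[
\sigma_+^{-1/2}\|J_F\|\le(1+\e)\sqrt{\gamma|F|/n}+A_\e\sqrt{h(|T|/n)} .
\]
\end{lemma}

{\bf Proof of Lemma \ref{l3}.} By scaling we may assume $\sigma_+=1$. Fix $k\ge1$ and real unit vectors $v,w$. On the set $\{\|G\|\le3\sqrt n\}$ the function $G\mapsto(v,J^kw)$ is Lipschitz with constant $\Lambda=k3^{k-1}n^{-1/2}$. Extend it to all $G$ with the same constant. By Lemma \ref{l2}(i), the median of the extension is $o(1)$, uniformly in $v,w$.

For each $T$ with $|T|=t$, take a $1/4$-net of the unit vectors supported on $T$. By (\ref{ent}), the total number of pairs $v,w$ so obtained is at most $81^t\binom nt\le e^{6nh(t/n)}$. Apply Gaussian concentration with deviation $4\Lambda\sqrt{nh(t/n)}$, and sum over the pairs and over $t$. W.h.p., for all $T$,
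\[
\|(J^k)[T]\|\le8k3^{k-1}\sqrt{h(|T|/n)}+o(1).
\]
Use this for the first $k_0$ terms of the series for $Q$. By Lemma \ref{l1} the other terms contribute at most $C(\rho/\kappa)^{k_0}$, which is arbitrarily small for large $k_0$. This proves (i). It also proves (ii), since $\sum_k8k3^{k-1}\kappa^{-k}\le32/\kappa$ for $\kappa\ge6$.

For (iii), fix $k\ge1$ and real unit vectors $v,w$, and let
\[
Z=\max_{|F|\le k}\sqrt n\,(v,J_Fw).
\]
This is a $1$-Lipschitz function of $G$. For every $\lambda>0$,
\[
Z\le\lambda k+\sum_{i,j}\big(v_iw_j\sqrt nJ_{ij}-\lambda\big)_+ .
\]
If $g$ is centered normal with standard deviation $\varsigma>0$ and $t=\lambda/\varsigma$, then (\ref{gamma}) gives
\[
E(g-\lambda)_+=\varsigma\varphi(t)-\lambda P(t)\le\varsigma\sqrt{\gamma P(t)}-\lambda P(t)\le\frac{\gamma\varsigma^2}{4\lambda}.
\]
The variances of the variables $v_iw_j\sqrt nJ_{ij}$ add up to at most one. Hence $EZ\le\lambda k+\gamma/(4\lambda)$, and the best $\lambda$ gives $EZ\le\sqrt{\gamma k}$.

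Now use $\e/4$-nets of the unit vectors supported on $T$, and Gaussian concentration with deviation equal to a large multiple of $\sqrt{nh(|T|/n)}$. By (\ref{ent}), a multiple depending only on $\e$ allows the union bound over the nets, over $T$ and over $k\le n^2$. Lemma \ref{l3} is proved.

\medskip

For a lesion $F$ write $\Delta=J'_F$ and introduce the vectors $q=\Delta u$ and $p=\Delta^T\ell(z)$, so that
\[
q_j=\sum_{l:(j,l)\in F}J'_{jl},\qquad p_j=\sum_{i:(i,j)\in F}\ell_i(z)J'_{ij}.
\]

\begin{lemma}\label{l4}
W.h.p.\ the following holds for all $F$ with $|F|\le n^{4/5}$ and all $|z|\ge\kappa$. The matrix $R_\Delta=(z-J+\Delta)^{-1}$ exists and $\|R_\Delta\|\le C$. The number $z$ is an eigenvalue of $J'-\Delta$ if and only if
\[
\Phi_F(z):=a(m,R_\Delta u)=1 .
\]
Moreover,
\begin{equation}\label{Phi}
\Phi_F(z)=\frac a{z^3}\sum_jp_jq_j+o(1)\big(1+\|p\|_1\|q\|_1\big).
\end{equation}
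If $\Phi_F(\kappa)>1$, then $F$ is destabilizing.
\end{lemma}

{\bf Proof of Lemma \ref{l4}.} By (\ref{crude}), the Hilbert--Schmidt norm of $\Delta$ is $o(1)$. So $R_\Delta$ exists and $\|R_\Delta-R\|=o(1)$. The eigenvalue criterion follows from
\[
\det(z-J'+\Delta)=\det(z-J+\Delta)\,(1-\Phi_F(z)).
\]
The identity $R_\Delta=R-R\Delta R+R\Delta R_\Delta\Delta R$ and (\ref{bal}) give
\[
\Phi_F(z)=az^{-2}\big[-(\ell,q)+(p,R_\Delta q)\big].
\]
By (\ref{crude}), $|(\ell,q)|\le C|F|\log n/n=o(1)$. By Lemma \ref{l3}(i) with $|T|\le2$, all entries of $R_\Delta-z^{-1}$ are $o(1)$. This proves (\ref{Phi}).

The function $\Phi_F$ is real and continuous on $[\kappa,\infty)$ and tends to zero at infinity. If $\Phi_F(\kappa)>1$, it therefore takes the value $1$ there. Lemma \ref{l4} is proved.

\medskip

{\bf Proof of Theorem \ref{t1}.} Put $k_n=(n/\log n)^{3/4}$. It is enough to consider $|F|\le3C_1k_n$. By (\ref{crude}),
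\begin{equation}\label{pq}
|q_j|\le C\alpha_j\sqrt{\frac{\log n}n},\qquad |p_j|\le C\beta_j\frac{\log n}n .
\end{equation}
Since $(\log n/n)^{3/2}=k_n^{-2}$, we have $\|p\|_1\|q\|_1\le C$. So the error in (\ref{Phi}) is $o(1)$. We will use the identity
\begin{equation}\label{C1}
\frac{aD\sigma_+^{3/2}}{4\sqrt2\,\kappa^3}=\frac4{C_1^2}.
\end{equation}

We begin with the lower bound. Fix a small $\e>0$ and put $d_*=n^{3/4-\e/4}$. Call a pair $(i,j)$ exceptional if
\[
\xi_{ij}^2>(\tfrac12+\e)\log n\qquad\text{or}\qquad \bar\eta_i|\xi_{ij}|>(\tfrac14+\e)\log n .
\]
We speak of the first and the second kind, respectively. Since $\bar\eta_i|\xi_{ij}|\le(\bar\eta_i^2+\xi_{ij}^2)/2$, we have $Ee^{\lambda\bar\eta_i|\xi_{ij}|}\le C_\lambda$ for $0<\lambda<1$. Thus each of the two events has probability at most $2n^{-1/4-\e/2}$ for large $n$.

The number of pairs of the first kind in a given row is binomial, and so is the number of pairs of the second kind in a given column. By the Chernoff bound, w.h.p.\ all these $2n$ numbers are at most $d_*$. Use (\ref{crude}) for these pairs, and (\ref{c1}), (\ref{c3}) for the others. We obtain
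\begin{align*}
|q_j|&\le\sqrt{\frac{\log n}n}\Big(\sqrt{\sigma_+(\tfrac12+2\e)}\;\alpha_j+Cd_*\Big),\\
|p_j|&\le\frac{\log n}n\Big(D\sqrt{\sigma_+\sigma_j}\,(\tfrac14+2\e)\,\beta_j+Cd_*\Big).
\end{align*}
Let $H=\{j:d_j>d_*\}$. Since $\sum_jd_j=2|F|$, we have $|H|\le n^{\e/4}$. By (\ref{pq}), the neurons outside $H$ contribute at most $Cd_*|F|k_n^{-2}=o(1)$ to $\sum|p_jq_j|$. For $j\in H$ multiply the two bounds above. The terms containing $d_*$ again add up to at most $Cd_*|F|k_n^{-2}$. Hence, by (\ref{Phi}) and (\ref{C1}),
\begin{equation}\label{main}
|\Phi_F(z)|\le\frac{1+C\e}{(C_1k_n)^2}\sum_{j\in H}4\alpha_j\beta_j\sqrt{\sigma_j/\sigma_+}+o(1).
\end{equation}

Suppose that $F$ is destabilizing. Then the left side of (\ref{main}) equals $1$ for some $z$, so $H$ is not empty. Let $j_*\in H$ maximize $d_j$. A pair of $F$ is counted twice in $\sum_{j\in H}d_j$ only if both its ends lie in $H$. Therefore
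\begin{equation}\label{deg}
\sum_{j\in H}d_j\le|F|+|H|^2=|F|+o(k_n).
\end{equation}
Since $4\alpha_j\beta_j=d_j^2-(\alpha_j-\beta_j)^2$, (\ref{main}) and (\ref{deg}) give
\begin{equation}\label{hub}
d_{j_*}|F|-(\alpha_{j_*}-\beta_{j_*})^2\ge(1-C\e)(C_1k_n)^2 .
\end{equation}
As $d_{j_*}\le|F|+1$, it follows that $|F|\ge(1-C\e)C_1k_n$.

Next we construct a lesion. Let $\mathcal P$ be a population with variance parameter $\sigma_+$, and fix $j\in\mathcal P$. Consider the sets
\begin{gather*}
\big\{l\in\mathcal P\setminus\{j\}:\ \xi_{jl}>\sqrt{(\tfrac12-\e)\log n}\big\},\\
\big\{i\in\mathcal P\setminus\{j\}:\ \min(\eta_i,\xi_{ij})>\sqrt{(\tfrac14-\e)\log n}\big\}.
\end{gather*}
Their sizes are binomial, with means $n^{3/4+\e/2+o(1)}$ and $n^{3/4+\e+o(1)}$. So w.h.p.\ both sizes exceed $n^{3/4}$.

Fix $y\in(C_1,2C_1)$. Let $F$ consist of $\lfloor yk_n/2\rfloor$ pairs $(j,l)$ with $l$ in the first set and $\lfloor yk_n/2\rfloor$ pairs $(i,j)$ with $i$ in the second. At $z=\kappa$, (\ref{c1}) and (\ref{c2}) give
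\[
q_j\ge(1-C\e)\frac{yk_n}2\sqrt{\frac{\sigma_+\log n}{2n}},\qquad
p_j\ge(1-C\e)\frac{yk_n}2\,\frac{D\sigma_+\log n}{4n}.
\]
Every other neuron $i$ has $\alpha_i,\beta_i\le1$. By (\ref{pq}), these neurons contribute $O(1/k_n)$ to (\ref{Phi}). Thus
\[
\Phi_F(\kappa)\ge(1-C\e)\,y^2/C_1^2-o(1),
\]
which exceeds $1$ if $\e$ is small. By Lemma \ref{l4}, w.h.p.\ $K_n\le yk_n$. This completes the proof of (i).

For (ii), let $F$ be destabilizing with $|F|\le(1+\e)K_n$. By (i), w.h.p.\ $|F|\le(1+2\e)C_1k_n$ for all such $F$. Then (\ref{hub}) yields
\[
d_{j_*}\ge(1-C\e)|F|,\qquad|\alpha_{j_*}-\beta_{j_*}|\le C\sqrt\e\,|F|.
\]
By (\ref{deg}), the other elements of $H$ contribute at most $C\e$ to (\ref{main}). Hence $\sqrt{\sigma_{j_*}/\sigma_+}\ge1-C\e$. For small $\e$ this forces $\sigma_{j_*}=\sigma_+$, and (ii) follows.

For (iii), an eigenvector $x$ satisfies $(z-J+\Delta)x=a(m,x)u$. So it is proportional to $zR_\Delta u=u-R_\Delta q$. By (\ref{pq}), $\|R_\Delta q\|\le C\|q\|_1\le C(n/\log n)^{1/4}$, while $\|u\|=n^{1/2}$. Theorem \ref{t1} is proved.

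\begin{remark}
The exponent $3/4$ is reached even without looking at the weights. Fix an excitatory neuron $j$ and two disjoint sets of $\lfloor yn^{3/4}\rfloor$ other excitatory neurons. Cut the synapses from the first set to $j$ and from $j$ to the second set. By (\ref{c1}), (\ref{c2}) and the law of large numbers, $\|p\|_1\|q\|_1$ is bounded in probability and
\[
\Phi_F(\kappa)\to y^2(a/\kappa)^3\big(f/(1-f)\big)^{3/2}
\]
in probability. For $a>0$ and large $y$, this lesion is destabilizing w.h.p. Knowledge of the weights thus saves only a factor of order $(\log n)^{3/4}$.
\end{remark}

{\bf Proof of Theorem \ref{t2}.} By (\ref{bal}) and the Sherman--Morrison formula (compare \cite{Tar}), for $|z|\ge\kappa$ we have
\[
z(z-J')^{-1}=1+Q(z)+az^{-1}u\,\ell(z)^T .
\]
Jacobi's identity for complementary minors states that
\begin{equation}\label{jac}
\det(z-J'[T^c])=\det(z-J')\,\det\big((z-J')^{-1}[T]\big).
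\end{equation}
Put $t_n=(n/\log n)^{1/2}$ and let $|T|\le2C_2t_n$. By Lemma \ref{l3}(i), $\|Q[T]\|=o(1)$. So $z$ is an eigenvalue of $J'[T^c]$ if and only if
\[
\Psi_T(z):=-az^{-1}\big(\ell_T,(1+Q[T])^{-1}u_T\big)=1,
\]
where $\ell_T,u_T$ are the restrictions to $T$. By (\ref{crude}), $\|\ell_T\|\,\|u_T\|\le C$. Hence
\begin{equation}\label{Psi}
\Psi_T(z)=-\frac az\sum_{i\in T}\ell_i(z)+o(1).
\end{equation}

Fix a small $\e>0$. By Lemma \ref{l2} and Markov's inequality, w.h.p.\ at most $n^{1/2-\e/4}$ indices satisfy $\bar\eta_i^2>(1+\e)\log n$. By (\ref{crude}) they contribute $o(1)$ to (\ref{Psi}). For the other indices use (\ref{c3}). Since $aD\sqrt{\sigma_+}/\kappa=1/C_2$, we get
\[
|\Psi_T(z)|\le\frac{1+C\e}{C_2t_n}\sum_{i\in T}\sqrt{\sigma_i/\sigma_+}+o(1).
\]
Every destabilizing $T$ in our range therefore satisfies
\begin{equation}\label{Tlow}
\sum_{i\in T}\sqrt{\sigma_i/\sigma_+}\ge(1-C\e)C_2t_n .
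\end{equation}

Conversely, the number of $i\in\mathcal P$ with $\eta_i<-\sqrt{(1-\e)\log n}$ is binomial with mean $n^{1/2+\e/2+o(1)}$. Fix $y\in(C_2,2C_2)$, and let $T$ consist of $\lfloor yt_n\rfloor$ such neurons. By (\ref{c2}) and (\ref{Psi}),
\[
\Psi_T(\kappa)\ge(1-C\e)\,y/C_2-o(1)>1
\]
for small $\e$. The function $\Psi_T$ is real and continuous on $[\kappa,\infty)$ and vanishes at infinity, so $T$ is destabilizing. Together with (\ref{Tlow}) this gives the limit of $N_n/t_n$. The second assertion then follows from (\ref{Tlow}). Theorem \ref{t2} is proved.

\medskip

{\bf Proof of Theorem \ref{t3}.} Now $J'=J$, and by scaling we assume $\sigma_+=1$.

For $|T|\le cn$ with $c$ small, Lemma \ref{l3}(i) shows that $1+Q[T]$ is invertible for all $|z|\ge\kappa$. By (\ref{jac}), $N_n\ge cn$. Every $F$ lies in $T\times T$ for some $T$ with $|T|\le2|F|$. So Lemma \ref{l3}(iii) gives $\|J_F\|\,\|R(z)\|<1$ when $|F|\le cn$ and $c$ is small. Hence $K_n\ge cn$.

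For the upper bound fix $y>\kappa/\varphi(t_0)$ and a set $T\subset\mathcal P$ with $|T|=\lfloor y\sqrt n\rfloor$. Let
\[
F=\{(i,j)\in T\times T:\ \xi_{ij}<-t_0\}.
\]
Then $|F|/n\to P(t_0)y^2$ in probability. The variables $-\xi_{ij}1_{\{\xi_{ij}<-t_0\}}$ have mean $\varphi(t_0)$. Let $\Xi$ be the $T\times T$ matrix of these variables after centering. Since $E\Tr(\Xi\Xi^T)^2=O(|T|^3)$, we have $\|\Xi\|=o(\sqrt n)$ w.h.p.

Let $v$ be the normalized indicator of $T$, and let $\theta=y\varphi(t_0)>\kappa$. By (\ref{c1}),
\[
-J_F=\theta vv^T+\mathcal E,\qquad\|\mathcal E\|=o(1).
\]
A real $z\ge\kappa$ is an eigenvalue of $J-J_F$ if $\theta(v,(z-J-\mathcal E)^{-1}v)=1$. By Lemma \ref{l3}(i), the left side equals $\theta/\kappa+o(1)>1$ at $z=\kappa$, and it vanishes at infinity. So $F$ is destabilizing. Letting $y$ decrease to $\kappa/\varphi(t_0)$ proves (i).

To prove (ii), fix $\delta\in(0,1)$. We show that w.h.p.\ no $F$ with
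\[
|F|\le(1-\delta)\kappa^2n/\gamma
\]
is destabilizing. Below $\kappa_0\ge6$ is a large absolute constant, $\e$ is small in terms of $\delta$, and $M$ is a large integer depending on $\e$ and $\kappa$.

\emph{Separation of the degrees.} Put $w_j=\log d_j/\log n-1/2$, with $w_j=-\infty$ if $d_j=0$. Consider the $M$ intervals $[r/(8M),(r+1)/(8M))$, $1\le r\le M$. For one of them, say $[\omega,\omega')$, the neurons with $|w_j|\in[\omega,\omega')$ have total degree at most $2|F|/M$. Divide the other neurons into
\[
V_0=\{|w_j|<\omega\},\qquad V_+=\{w_j\ge\omega'\},\qquad V_-=\{w_j\le-\omega'\}.
\]
Then $|V_0|\le Cn^{1/2+\omega}$ and $|V_+|\le Cn^{1/2-\omega'}$, and both are $o(n)$. Set
\[
F_0=F\cap(V_0\times V_0),\qquad F_1=F\cap(V_+\times V_-),\qquad F_2=F\cap(V_-\times V_+).
\]
The remaining pairs of $F$ are of two types.

The first type consists of the pairs with an end outside $V_0\cup V_+\cup V_-$, and those with one end in $V_+$ and the other in $V_0\cup V_+$. There are at most $2|F|/M+Cn^{1+\omega-\omega'}$ of them. By Lemma \ref{l3}(iii), their part of $J_F$ has norm at most $\e/2$ if $M$ is large.

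The second type consists of the pairs in $V_-\times(V_-\cup V_0)$ and those in $V_0\times V_-$. For each of these two sets, the largest number of pairs in a row times the largest number in a column is at most $n^{1+\omega-\omega'}$. The squared norm of a matrix is at most its largest absolute row sum times its largest absolute column sum. By (\ref{crude}), these parts of $J_F$ have squared norm at most $Cn^{\omega-\omega'}\log n=o(1)$. Thus
\begin{equation}\label{split}
\|J_F-J_{F_0}-J_{F_1}-J_{F_2}\|\le\e .
\end{equation}

\emph{Norms of the three parts.} Let $U$ be the set of the ends in $V_-$ of the pairs of $F_1\cup F_2$. Put
\[
b=\frac{|F_1|+|F_2|}n,\qquad\tau=\frac{\gamma b}{\kappa^2}\le1,\qquad
\nu=\frac{A\sqrt{h(b)}}\kappa+\e,\qquad\theta_i=\frac{\|J_{F_i}\|}\kappa,
\]
where $A=\max\{32,A_{1/10}\}$. We have $|U|\le bn$, and we may assume $\nu\le1/100$. For large $n$, Lemma \ref{l3} gives
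\begin{equation}\label{Qb}
\|Q[V_0\cup V_+]\|\le\e,\qquad\|Q[V_0\cup V_+\cup U]\|\le\nu,
\end{equation}
and also
\[
\theta_0^2\le1-\frac\delta2-\tau,\qquad\theta_i\le1.1\sqrt{\frac{\gamma|F_i|}{\kappa^2n}}+\nu\quad(i=1,2).
\]
It follows that
\[
1-\theta_0\ge\frac\delta4+\frac\tau2,\qquad\theta_1,\theta_2\le1.11,\qquad
\theta_1\theta_2\le\min\Big\{\frac23,\ 2\tau+2\nu^2\Big\}.
\]
Since $h(b)^2\le2b$, we have $\nu^4\le16A^4\tau/(\gamma\kappa^2)+8\e^4$. So, if $\kappa_0$ is large enough,
\begin{equation}\label{gain}
4\nu^2\theta_1\theta_2\le8\nu^2\tau+8\nu^4\le\frac\tau2+64\e^4 .
\end{equation}

\emph{The eigenvalue equation.} Suppose that $(J-J_F)x=zx$ with $\|x\|=1$ and $|z|\ge\kappa$. Then
\begin{equation}\label{eig}
x=-(1+Q)\,z^{-1}J_Fx,\qquad\|1+Q\|\le2 .
\end{equation}
Let $X_0,X_+,X_U$ be the norms of the restrictions of $x$ to $V_0,V_+,U$, and let $Y=\theta_2X_+$. For $i=0,1,2$ the vectors $z^{-1}J_{F_i}x$ are supported on $V_0,V_+,U$, respectively. Their norms are at most $\theta_0X_0$, $\theta_1X_U$ and $Y$. Restrict (\ref{eig}) to each of the three sets and use (\ref{split}) and (\ref{Qb}):
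\begin{align*}
X_0&\le\theta_0X_0+\nu Y+3\e,\\
X_+&\le\theta_1X_U+\nu Y+3\e,\\
X_U&\le Y+\nu(X_0+2X_U+Y)+\e .
\end{align*}
The last two inequalities imply
\[
(1-2\nu)Y\le\theta_1\theta_2X_U+6\e,\qquad(1-2\nu)X_U\le(1+\nu)Y+\nu X_0+\e .
\]
Since $(1-2\nu)^2-\frac23(1+\nu)\ge\frac14$, we obtain $Y\le4\nu\theta_1\theta_2X_0+28\e$. The first inequality now becomes
\[
(1-\theta_0-4\nu^2\theta_1\theta_2)X_0\le4\e .
\]
By (\ref{gain}), the coefficient of $X_0$ is at least $\delta/8$. Hence $X_0$, $Y$ and $X_U$ are all bounded by an absolute multiple of $\e/\delta$. But (\ref{split}) and (\ref{eig}) also give
\[
1=\|x\|\le2(X_0+2X_U+Y)+\e,
\]
which is impossible for small $\e$. Theorem \ref{t3} is proved.

\begin{remark}
Restoring the balance removes the fragility found in Theorem \ref{t1}. Let $a>0$. After cutting $F$, add a constant to each row so that its sum is again zero. This replaces $\Delta$ by $\tilde\Delta=\Delta(1-n^{-1}uu^T)$. Since $(J-\tilde\Delta)u=0$, the matrices $J'-\tilde\Delta$ and $J-\tilde\Delta$ have the same spectrum. Also $\|\tilde\Delta\|\le\|J_F\|+C\sqrt{|F|/n}$. By Lemmas \ref{l1} and \ref{l3}(iii), w.h.p.\ at least $cn$ cuts are then needed.
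\end{remark}

\end{document}
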